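# When Does the Variance of a Misspecified Gaussian Process Model Bound Its Prediction Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based control needs error bounds that are a fixed multiple of the predicted variance of a Gaussian process model, whatever data are collected. The standard bound requires the model covariance to dominate the true one or, for a fixed function, a finite norm in the reproducing kernel Hilbert space (RKHS). We replace this sufficient condition by an exact one. For general covariance functions, the worst ratio of mean square prediction error to variance, over all control-affine data sets with any number of inputs, is the value of a linear matrix inequality problem. For Matérn models with at least one control input, the ratio is bounded if and only if domination holds uniformly on unit balls. For Matérn models without a control input, the variance remains a valid error bound on every data set even for functions rougher than the RKHS. We determine the admissible loss of smoothness to first order.

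## I. Introduction

A controller built on a learned model is only as reliable as the error bound attached to that model. Gaussian process (GP) regression supplies a natural candidate, the predicted variance [2]. In operation, however, the covariance function is never exactly right, and the closed loop decides where data are collected. A useful bound must survive both effects.

Beckers, Umlauft and Hirche [1] bound the mean square prediction error (MSPE) over a set of candidate covariance functions by treating each covariance entry separately. Their bound refers to one data set and is not tied to the variance.

The classical bound for all data sets assumes that $\Lambda\hat k-k$ is positive semidefinite, where $k$ is the true covariance and $\hat k$ that of the model. The noise-free MSPE is then at most $\Lambda$ times the variance. For a fixed function, $\Lambda$ is its squared RKHS norm [3], [4]. This inequality underlies the guarantees in [5]–[7] and the product of lengthscale ratios in [8]. Comparability of norms is also necessary for asymptotically optimal prediction when arbitrary linear functionals are admitted [9], but a plant only delivers point measurements.

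Outside the RKHS, the multivariate error estimates we know of depend on the geometry of the data, usually through the mesh ratio [10]–[13]. Results for arbitrary inputs exist in one dimension [14], [15].

This paper makes three contributions.

1. For general covariance functions, we compute the worst ratio of MSPE to variance for control-affine models exactly. The constant $\Lambda$ is replaced by a scaling *function* (Theorem 1).
2. For Matérn models, one control input suffices to make local domination necessary, and local domination is always sufficient (Theorem 2). This gives the sharp cost of wrong lengthscales.
3. For ordinary Matérn regression in any dimension $d\ge2$, not even local membership in the RKHS is necessary (Theorem 3). To our knowledge, this is the first multivariate error bound for rougher functions that is uniform over all data sets.

Several tools are borrowed. Diagonal scalings, and their exactness after enlarging the dimension, come from the structured singular value [16], [17]. Lemma 1 is an analogue of the defining identity of extremal functions in Bergman spaces [18]. Exponential weights follow Agmon [19], and local energy estimates for Lagrange functions on regular data appear in [20]. The dichotomy over scales in Section III-C is modeled on [21], [22].

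**Notation:** For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite, and $(f\otimes f)(y,y')=f(y)f(y')$. Closed balls are written $B(z,r)$, and $\|\cdot\|_s$ is the norm of the Sobolev space $H^s(\mathbb R^d)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on the data nor on the true process.

## II. Preliminaries and Problem Setting

### A. Gaussian Process Models

Let $F=(f_1,\dots,f_n)$ consist of independent zero-mean GPs on a set $\mathcal X$, each with covariance $k$. A data set contains $m\ge0$ measurements
$$y_j=a_j^\top F(x_j)+\epsilon_j,\qquad x_j\in\mathcal X,\quad a_j\in\mathbb R^n,$$
with independent noise of known variances $\sigma_j^2\ge0$. We predict $a_0^\top F(x_0)$. Ordinary regression is the case $n=1$. A control-affine model with input $u\in\mathbb R^{n-1}$ has $a=(1,u)$.

The model uses $\hat k$ in place of $k$, and its mean prediction is $\sum_jw_jy_j$. Put $v_0=a_0$, $v_j=-w_ja_j$ and
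$$Q_k(v)=\sum_{i,j=0}^m k(x_i,x_j)\,v_i^\top v_j .$$
Then
$$\mathrm{MSPE}=Q_k(v)+\sum_{j\ge1}\sigma_j^2w_j^2,\qquad \mathrm{var}=Q_{\hat k}(v)+\sum_{j\ge1}\sigma_j^2w_j^2. \tag{1}$$
The weights minimize var. With $U=\sum_{j=0}^m\hat k(\cdot,x_j)v_j$, this is equivalent to
$$a_j^\top U(x_j)=\sigma_j^2w_j,\qquad j=1,\dots,m. \tag{2}$$

### B. Problem Setting

**Assumption 1.** The covariance $\hat k$ is strictly positive definite and has no zeros.

The squared exponential, rational quadratic and Matérn covariances satisfy this assumption. The true covariance $k$ is arbitrary.

Let $\Gamma_n(x)$ be the least $c$ such that
$$Q_k(v)\le c\cdot\mathrm{var}\qquad\text{for all data sets and all }a_0,\text{ with }x_0=x,$$
and put $\Gamma_n(x)=\infty$ if there is none. By (1), $\mathrm{MSPE}\le(\Gamma_n(x)+1)\,\mathrm{var}$, and without noise $Q_k(v)$ is the MSPE itself. The numbers $\Gamma_n(x)$ increase with $n$ to a limit $\Gamma_\infty(x)$. Our goal is to determine them. For a set of candidates as in [1], one takes the supremum over $k$.

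### C. Application scenarios

**Online identification:** For a fixed plant $F$, the prediction error without its noise term is $\sum_jv_j^\top F(x_j)$. Its absolute value is at most $\sqrt{\mathrm{var}}\,\sum_i\Gamma_n(x)^{1/2}$, where the $i$-th term is computed for $k=f_i\otimes f_i$. This holds for every data set, including data generated by feedback. It can therefore replace the RKHS term in bounds such as [6].

**Unbounded state spaces:** A nonzero linear plant has infinite Matérn RKHS norm on $\mathbb R^d$, so the classical bound is void. Theorem 2 gives a finite bound at every state.

## III. Mean Square Prediction Error

For a function $\varphi\colon\mathcal X\to\mathbb R$, define
$$\hat k_\varphi(y,y')=\tfrac12\big(\varphi(y)+\varphi(y')\big)\,\hat k(y,y').$$

**Lemma 1.** For every $\varphi$ and every data set,
$$Q_{\hat k_\varphi}(v)=\varphi(x_0)\,\mathrm{var}-\sum_{j\ge1}\varphi(x_j)\sigma_j^2w_j^2 .$$

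*Proof.* By symmetry, $Q_{\hat k_\varphi}(v)=\sum_{j\ge0}\varphi(x_j)v_j^\top U(x_j)$. For $j\ge1$, (2) gives $v_j^\top U(x_j)=-\sigma_j^2w_j^2$. Taking $\varphi=1$ and using (1) shows that $v_0^\top U(x_0)=\mathrm{var}$. ∎

**Lemma 2.** The value $\Gamma_n(x)$ does not change if only noise-free data are admitted, or if in addition all $a_j$ have first entry 1.

*Proof.* We use a convexity argument as in [23]. Fix a measurement with $\sigma_j>0$, and let $\tau^2$ be the model variance of $a_j^\top F(x_j)$ given the other measurements. Put $\alpha=\tau^2/(\tau^2+\sigma_j^2)$. By the update formula for one observation, the pair $(v,\mathrm{var})$ is $\alpha$ times the pair obtained with $\sigma_j=0$, plus $1-\alpha$ times the pair obtained without measurement $j$. Since $Q_k$ is convex, induction removes all noise.

For noise-free data, $Q_k(v)/\mathrm{var}$ is invariant under a common rotation of the $a_j$ and under rescaling each of them. A generic rotation makes the first entry of every nonzero $a_j$ nonzero. ∎

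**Theorem 1.** Under Assumption 1,
$$\boxed{\ \Gamma_\infty(x)=\min\{\varphi(x)\;:\;k\preceq\hat k_\varphi\}\ } \tag{3}$$
with $\min\emptyset=\infty$. If $\mathcal X$ has $N$ points, then $\Gamma_n(x)=\Gamma_\infty(x)$ for $n\ge\sqrt{2N}$. If $k\preceq\hat k_\varphi$ and $\varphi\ge1$, then $\mathrm{MSPE}\le\varphi(x_0)\,\mathrm{var}$ for all data and all noise levels.

*Proof.* If $k\preceq\hat k_\varphi$, the diagonal shows that $\varphi\ge0$. Lemma 1 then gives $\Gamma_\infty(x)\le\varphi(x)$ and, with (1), the last statement.

Now let $\mathcal X=\{x_0,\dots,x_{N-1}\}$ with $x_0=x$ and Gram matrices $K,\hat K$. The right side of (3) is the semidefinite program
$$\inf\ \varphi_0\quad\text{subject to}\quad\tfrac12(\Phi\hat K+\hat K\Phi)\succeq K,\qquad\Phi=\operatorname{diag}(\varphi_j). \tag{4}$$
It is bounded below, and a large constant $\varphi$ is strictly feasible. Its value is therefore attained by the dual program
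$$\max\ \operatorname{tr}(KW)\quad\text{subject to}\quad W\succeq0,\quad(\hat KW)_{00}=1,\quad(\hat KW)_{jj}=0\ \ (j\ge1).$$
As there are $N$ equality constraints, some maximizer has a rank $r$ with $r(r+1)/2\le N$ [24]. Write $W_{ij}=v_i^\top v_j$ with $v_j\in\mathbb R^r$.

We turn $W$ into a data set. For each $j\ge1$ with $v_j\ne0$, measure without noise at $x_j$ with $a_j=v_j$, and take $a_0=v_0$. The weights $w_j=-1$ satisfy (2), because $v_j^\top U(x_j)=(\hat KW)_{jj}=0$. They are the only solution, since the Gram matrix of the data is positive definite. Thus $\mathrm{var}=\operatorname{tr}(\hat KW)=1$ and $\mathrm{MSPE}=\operatorname{tr}(KW)$. Hence $\Gamma_r(x)$ equals the value of (4).

Finally, let $\mathcal X$ be arbitrary and $c=\Gamma_\infty(x)<\infty$. For every finite $Y\ni x$ and $\varepsilon\in(0,1)$, the finite case yields a function $\varphi\ge0$ with $k\preceq\hat k_\varphi$ on $Y$ and $\varphi(x)\le c+\varepsilon$. The determinant of $\hat k_\varphi$ on $\{x,y\}$ is nonnegative, so
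$$\varphi(y)\le4(c+1)\,\hat k(x,x)\hat k(y,y)/\hat k(x,y)^2 .$$
This bound does not depend on $Y$. Extend each $\varphi$ by zero. By Tychonoff's theorem, a subnet converges pointwise as $Y$ increases and $\varepsilon\to0$. The limit is feasible on $\mathcal X$ and satisfies $\varphi(x)\le c$. ∎

**Remark 1.** Restricting (3) to constant $\varphi$ gives the classical constant $\Lambda$. On a finite state set, (4) is solved once, before any data arrive, and its dual returns the worst data set.

### A. Closed form solution

A *variogram* is a function $\psi(y,y')=\|\Psi(y)-\Psi(y')\|^2$, where $\Psi$ maps into a Hilbert space. Examples on $\mathbb R^d$ are $|y-y'|^2$ and $|y-y'|$.

**Corollary 1.** If $k\preceq(c+\psi)\hat k$ for a constant $c\ge1$ and a variogram $\psi$, then $\mathrm{MSPE}\le c\cdot\mathrm{var}$ for all $n$, all data and all test points.

*Proof.* Put $A=\Psi-\Psi(x_0)$ and $\varphi=c+2\|A\|^2$. Then
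$$\hat k_\varphi-(c+\psi)\hat k=2\langle A(y),A(y')\rangle\,\hat k(y,y'),$$
which is positive semidefinite by the Schur product theorem. Apply Theorem 1 with $\varphi(x_0)=c$. ∎

### B. Matérn covariance functions

From now on, $\mathcal X=\mathbb R^d$ and $\hat k$ is a Matérn covariance of smoothness $\nu>0$. Put $s=\nu+d/2$. After rescaling, $\hat k$ has Fourier transform $(1+|\omega|^2)^{-s}$ and RKHS $H^s(\mathbb R^d)$.

For a finitely supported measure $\lambda$, write $\|\lambda\|_k^2=\iint k\,d\lambda\,d\lambda$, so that $\|\lambda\|_{\hat k}=\|\lambda\|_{-s}$. Let $\Lambda(z)\in[0,\infty]$ be the least $c$ such that $k\preceq c\hat k$ on $B(z,1)$.

**Theorem 2.** There are $c,C>0$, depending only on $d$ and $\nu$, such that for every $k$, $x$ and $z$,
$$\Gamma_\infty(x)\le C\sup_{z'}e^{-c|z'-x|}\Lambda(z'),\qquad\Lambda(z)\le C\sup_{x'\in B(z,1)}\Gamma_2(x').$$
In particular, $\sup_x\Gamma_n(x)\asymp\sup_z\Lambda(z)$ for all $2\le n\le\infty$.

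*Proof.* **Upper bound:** Let $|\eta|=\varepsilon<1$. The function $\cosh(\eta^\top h)\hat k(h)$ has Fourier transform
$$\operatorname{Re}\,(1+|\omega|^2-\varepsilon^2+2i\omega^\top\eta)^{-s}=(1+|\omega|^2)^{-s}\operatorname{Re}\,(1+\xi)^{-s},\qquad|\xi|\le2\varepsilon .$$
Fix $\varepsilon$ so small that the last factor is at least $1/2$. Let $\eta$ range over the $2d$ signed coordinate vectors of length $\varepsilon$. Put $e_\eta(y)=\exp(\eta^\top(y-x))$ and $\varphi=\sum_\eta e_\eta^2$. Since
$$\tfrac12\big(e_\eta(y)^2+e_\eta(y')^2\big)=e_\eta(y)e_\eta(y')\cosh\big(\eta^\top(y-y')\big),$$
we obtain
$$\|\lambda\|_{\hat k_\varphi}^2\ge\tfrac12\sum_\eta\|e_\eta\lambda\|_{-s}^2. \tag{5}$$

Take a smooth partition of unity consisting of lattice translates $\chi_z$ supported in $B(z,1)$. For each $z$, choose $\eta$ with $\eta^\top(z-x)=\varepsilon|z-x|_\infty$. Every derivative of $\chi_z/e_\eta$ is $O(e^{-\varepsilon|z-x|_\infty})$, and hence so is its norm as a multiplier of $H^{-s}$. By (5),
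$$\|\lambda\|_k\le\sum_z\Lambda(z)^{1/2}\|\chi_z\lambda\|_{-s}\lesssim\|\lambda\|_{\hat k_\varphi}\sum_z\Lambda(z)^{1/2}e^{-\varepsilon|z-x|_\infty}.$$
As $\varphi(x)=2d$, Theorem 1 gives the first inequality with $c=\varepsilon/\sqrt d$.

**Lower bound:** Suppose $\Gamma_2\le\beta^2$ on $B=B(z,1)$, with $\beta>0$. Let $f$ lie in the unit ball of the RKHS of $k$, so that $f\otimes f\preceq k$. Let $g$ be a translate of a fixed function in $C_c^\infty$ with $g=1$ on $B$, and put $\kappa=1/(2\beta\,\hat k(0)^{1/2})$.

Measure the plant $(f,0)$ without noise at finitely many $y\in B$, using $a=(1,\kappa f(y))$. The plant $(0,g/\kappa)$ produces the same outputs. The posterior mean $(p_1,p_2)$ is therefore an orthogonal projection of $(0,g/\kappa)$ in $H^s\times H^s$. The error bound for $a_0=(0,1)$ gives $|\kappa p_2|\le1/2$ on $B$.

Along the net of finite subsets of $B$, these projections converge in norm. The limit satisfies
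$$\|p_1\|_s,\ \|p_2\|_s\le\|g\|_s/\kappa,\qquad\text{and on }B:\quad|\kappa p_2|\le\tfrac12,\quad p_1+\kappa fp_2=f .$$
Choose a smooth $G$ with $G(t)=t/(1-t)$ for $|t|\le1/2$. Then $f=p_1\,(1+G(\kappa p_2))$ on $B$. Since $s>d/2$, the space $H^s$ is an algebra, and composition with $G$ preserves its bounded sets [25]. Thus $f|_B$ has an extension of norm $\lesssim\beta$.

It follows that $|\lambda(f)|\lesssim\beta\|\lambda\|_{-s}$ for all $\lambda$ supported in $B$. The supremum over $f$ gives $\Lambda(z)\lesssim\beta^2$. ∎

**Remark 2.** The data in the lower bound come from the state feedback $u=\kappa f(x)$. Under this feedback, the drift $f$ cannot be distinguished from the input gain $1/\kappa$.

**Corollary 2.** If $k$ is continuous and stationary with spectral measure $S$, then for $n\ge2$,
$$\Gamma_n\asymp\sup_\omega\,(1+|\omega|^2)^s\,S(B(\omega,1)). \tag{6}$$
If $k(h)=\hat k(h_1/r_1,\dots,h_d/r_d)$ with all $r_i\ge1$, then
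$$\Gamma_n\asymp1+\Big(\min_ir_i\Big)^{-2s}\prod_ir_i. \tag{7}$$
Both upper bounds also hold for $n=1$.

*Proof.* Let $A$ be the supremum in (6). By Theorem 2 and stationarity, it suffices to show $\Lambda(0)\asymp A$.

If $\lambda$ is supported in $B(0,1)$ and $\chi\in C_c^\infty$ equals 1 there, then $|\hat\lambda|^2\lesssim|\hat\chi|*|\hat\lambda|^2$. Moreover, $|\hat\chi|*S\lesssim A(1+|\omega|^2)^{-s}$ by the rapid decay of $\hat\chi$. Hence $\Lambda(0)\lesssim A$. Conversely, test with Riemann sums of $e^{i\omega^\top y}\chi(y)\,dy$, where now $\chi\ge0$ is smooth, nonzero and supported in $B(0,1)$. This gives $S(B(\omega,1))\lesssim\Lambda(0)(1+|\omega|^2)^{-s}$.

For (7), the density of $S$ is a constant multiple of $\prod_ir_i\,(1+\sum_ir_i^2\omega_i^2)^{-s}$. The supremum in (6) over $|\omega|\le2$ is $\asymp1$. Over $|\omega|>2$ it is $\lesssim(\min_ir_i)^{-2s}\prod_ir_i$, and this order is reached as $\omega\to\infty$ along the axis of the smallest $r_i$. ∎

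### C. Functions rougher than the RKHS

Let $n=1$ and $d\ge2$. The feedback construction is no longer available, and the conclusion of Theorem 2 fails. The reason is that the data lie in the zero set of the scalar function $U$. We show that at each scale, either this set is nearly $(d-1)$-dimensional or the error functional loses a fixed share of its energy.

Consider noise-free data and a test point $x$ that is not a data point. Put
$$\lambda=\mathrm{var}^{-1/2}\Big(\delta_x-\sum_jw_j\delta_{x_j}\Big),\qquad U=\hat k*\lambda .$$
Then $(1-\Delta)^sU=\lambda$, $\|U\|_s=\|\lambda\|_{-s}=1$ and $U(x_j)=0$.

Fix a compactly supported orthogonal wavelet basis of regularity greater than $s$ [26]. Its elements $\psi_Q^i$ are indexed by dyadic cubes $Q$ of side $\ell\le1$ and center $y_Q$, with the scaling functions included at $\ell=1$. They are normalized to have supremum $\asymp1$. Choose $A\ge\sqrt d$ such that they are supported in $B_Q=B(y_Q,A\ell)$. Note that $Q'\subset Q$ implies $B_{Q'}\subset B_Q$.

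Let $\mathcal P$ be the polynomials of degree at most $J=\lfloor s\rfloor$, and fix $s<\gamma<2s$. Define
$$T_Q(g)=\ell^{-\nu}\sup_y\frac{|g(y)|}{(1+|y-y_Q|/\ell)^\gamma},\qquad b_Q(g)=\min_{P\in\mathcal P}T_Q(g-P),$$
$$c_Q=\ell^\nu\max_i|\lambda(\psi_Q^i)|,\qquad E(Q)=\sum_{Q'\subseteq Q}\big(c_{Q'}^2+b_{Q'}(U)^2\big).$$
The wavelet characterization of $H^{-s}$ gives $\sum_Qc_Q^2\lesssim\|\lambda\|_{-s}^2$.

We call $Q$ *far* if $x\notin4B_Q$, and *active* if $U$ has a zero in $B_Q$. Subcubes of far cubes are far, and ancestors of active cubes are active. A far cube with $c_Q\ne0$ is active.

The next lemma is a standard local approximation estimate.

**Lemma 3.** For $g\in H^s$, we have $\sum_Qb_Q(g)^2\lesssim\|g\|_s^2$. In particular, $E(Q)\lesssim1$.

*Proof.* For dyadic cubes of all sizes, put $o_Q(g)=\ell^{-\nu}\min_{P\in\mathcal P}\sup_{B_Q}|g-P|$. Let $g_j$, $j\in\mathbb Z$, be the Littlewood–Paley pieces of $g$. Use $P=0$ if $2^j\ell\ge1$, and the Taylor polynomial otherwise. The Plancherel–Pólya inequality gives
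$$\Big(\sum_{\text{side }\ell}o_Q(g_j)^2\Big)^{1/2}\lesssim\min\{(2^j\ell)^{-\nu},(2^j\ell)^{J+1-s}\}\,2^{js}\|g_j\|_0 .$$
Young's inequality yields $\sum_Qo_Q(g)^2\lesssim\|g\|_s^2$.

Let $Q_i$ be the $i$-th ancestor of $Q$. Telescoping the best polynomials on the balls $B_{Q_i}$ and using $\gamma\ge J$ gives
$$b_Q(g)\lesssim\sum_{i\ge0}2^{-i(\gamma-\nu)}o_{Q_i}(g).$$
Each cube is the $i$-th ancestor of $2^{id}$ cubes. The $\ell^2$ norm of the $i$-th term is thus $\lesssim2^{-i(\gamma-s)}\|g\|_s$, which is summable. ∎

**Lemma 4.** Every far cube satisfies $E(Q)\lesssim T_Q(U)^2$.

*Proof.* Rescale $Q$ to unit side and multiply $U$ by $\ell^{-\nu}$. The quantities $T$, $b$ and $c$ are unchanged, provided that $\lambda$ is replaced by $LU$ with $L=(\ell^2-\Delta)^s$. Write $T=T_Q(U)$ and $B=B_Q$. Two facts hold uniformly in $\ell\le1$.

- Away from the origin, the convolution kernel of $L$ is $O(|y|^{-d-2s})$.
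- We have $L=L'+L''$, where $L''$ is bounded on $L^2$ and $L'$ has a smooth symbol of order $2s$ that is $\asymp(1+|\omega|^2)^s$. One can take the symbol $(\ell^2+|\omega|^2+\zeta(\omega))^s$, with $0\le\zeta\in C_c^\infty$ and $\zeta(0)=1$.

For $2\le t<t'\le3$, choose cutoffs $\phi,\chi$ supported in $t'B$. Let $\phi=1$ on $tB$, and let $\chi=1$ within distance $\asymp t'-t$ of $\operatorname{supp}\phi$. Below, $D$ denotes constants of the form $C(t'-t)^{-C}$.

The function $\phi^2U$ vanishes on $\operatorname{supp}\lambda$, so $\langle LU,\phi^2U\rangle=0$. Put $V=\chi U$. The kernel bound and $\gamma<2s$ give $|\langle L(U-V),\phi^2U\rangle|\le DT^2$. Also $\|V\|_0\lesssim T$. Therefore
$$\big|\langle L'\phi V,\phi V\rangle-\langle[L',\phi]V,\phi V\rangle\big|=|\langle L'V,\phi^2V\rangle|\le DT^2 .$$
The commutator has order $2s-1$ and maps $H^{s-1}$ to $H^{-s}$ with norm at most $D$. Hence $\|\phi U\|_s\le D(\|V\|_{s-1}+T)$. Interpolating $\|V\|_{s-1}$ between $\|V\|_s\le D\|U\|_{H^s(t'B)}$ and $\|V\|_0$ gives
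$$\|U\|_{H^s(tB)}\le\tfrac12\|U\|_{H^s(t'B)}+DT .$$
The iteration lemma [27, Lemma 6.1] absorbs the first term on the right and yields $\|U\|_{H^s(2B)}\lesssim T$.

Split $U=U_1+U_2$ with a cutoff, so that $\|U_1\|_s\lesssim T$, $|U_2|\le|U|$ and $U_2=0$ on $\frac32B$. By Lemma 3 and $\|LU_1\|_{-s}\lesssim T$, the contribution of $U_1$ to $E(Q)$ is $\lesssim T^2$.

The kernel bound gives $|LU_2|\lesssim T$ on $B$. On a subcube $Q'$ of side $r$, the part $U_2$ therefore contributes $\lesssim Tr^{\nu+d}$ to $c_{Q'}$. Taking $P=0$, it contributes $\lesssim Tr^{\gamma-\nu}$ to $b_{Q'}$. There are $r^{-d}$ such cubes, and the squares are summable over dyadic $r$ because $\gamma>s$. ∎

**Lemma 5.** There is $C_0\ge1$ such that for every integer $M\ge2$ that is a power of two, there is $\eta\in(0,1)$ with the following property. For each far cube $Q$, its subcubes $Q'$ of side $\ell/M$ satisfy at least one of these conditions:

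(i) at most $C_0M^{d-1}$ of them are active;

(ii) $\sum_{Q'}E(Q')\le(1-\eta)E(Q)$.

*Proof.* Rescale to $\ell=1$. Within a fixed ball, the $\rho$-neighborhood of the zero set of a nonzero $P\in\mathcal P$ has volume $O(\rho)$, uniformly in $P$ [28]. The zero set therefore meets at most $C_0M^{d-1}$ of the balls $B_{Q'}$, with $C_0$ independent of $M$.

There is $\tau=\tau(M)>0$ such that the same count holds for $\{|P|\le\tau T_Q(P)\}$. Otherwise, take violating polynomials with $T_Q(P)=1$ and $\tau\to0$. Since $T_Q$ is a norm on $\mathcal P$, a subsequence converges to a nonzero polynomial with zeros in too many of the closed balls.

Suppose $b_Q(U)\le\tau'T_Q(U)$ with $\tau'\le1/2$, and let $P$ attain $b_Q(U)$. Then $T_Q(P)\ge T_Q(U)/2>0$, and $|P|\lesssim\tau'T_Q(P)$ at every zero of $U$ in $B_Q$. For sufficiently small $\tau'=\tau'(M)$, this proves (i).

In the remaining case, Lemma 4 gives $b_Q(U)^2\ge\eta E(Q)$. This term occurs in $E(Q)$ but in none of the $E(Q')$, which proves (ii). ∎

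For $2<p\le\infty$, let $t^*(p)$ be the infimum of all $t>d/p$ with the following property. For every $R$, there is $C$ such that
$$\Big|f(x)-\sum_jw_jf(x_j)\Big|\le C\,\|f\|_{B^t_{p,\infty}}\sqrt{\mathrm{var}} \tag{8}$$
for all $f$ supported in $B(0,R)$, all $x$, all data sets and all noise levels. Here $B^t_{p,\infty}$ is the Besov space, which for $p=\infty$ is the Hölder–Zygmund space. The RKHS bound gives only $t^*(p)\le s$.

**Theorem 3.** Let $d\ge2$, $\nu>0$ and $\theta=\frac12-\frac1p$.

(a) For every $p>2$, we have $t^*(p)<s$. In particular, (8) holds for Hölder functions of order $s-\varepsilon$, for some $\varepsilon=\varepsilon(d,\nu)>0$.

(b) For every $\delta\in(0,1)$, we have $t^*(p)\le s-(1-\delta)\theta$ if $p$ is close enough to 2.

(c) If $s>3/2$, then $t^*(p)\ge s-\theta$ for all $p>2$. Hence $t^*(p)=s-(1+o(1))\theta$ as $p\downarrow2$.

*Proof.* **Part (b):** By Lemma 2 with $k=f\otimes f$, noise-free data suffice. Choose $M$ with $C_0\le M^\delta$, and take $\eta$ from Lemma 5. Let $q$ be conjugate to $p$, so that $1-q/2=q\theta$. Take $p$ so close to 2 that $M^{d\theta}(1-\eta)^{1/2}\le1$.

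For a far cube $Q$, Hölder's inequality bounds the sum of $E(Q')^{q/2}$ over its active subcubes of side $\ell/M$ by
$$\#\{Q'\text{ active}\}^{q\theta}\Big(\sum_{Q'}E(Q')\Big)^{q/2}\le M^{(d-1+\delta)q\theta}E(Q)^{q/2}.$$
The last inequality holds in both cases of Lemma 5. We iterate it and use Hölder's inequality once more for scales between powers of $M$. Since $E(Q)\lesssim1$, every dyadic $r\le\ell$ satisfies
$$\Big(\sum_{Q'\subseteq Q,\ \text{side }r}c_{Q'}^q\Big)^{1/q}\lesssim(\ell/r)^{(d-1+\delta)\theta}. \tag{9}$$

Consider the cubes of side $r$ whose balls meet $B(0,R)$. Only $O(1)$ of them are not far, and these have $c_Q\lesssim1$. The others lie in maximal far cubes of side at most 1. There are $O(1)$ relevant maximal cubes of each side. Summing (9) over them bounds the $\ell^q$ norm of all relevant $c_Q$ of side $r$ by $Cr^{-(d-1+\delta)\theta}$.

The wavelet coefficients of $f$ at side $r$ have $\ell^p$ norm $\lesssim r^{t-d/p}\|f\|_{B^t_{p,\infty}}$ [26], and the expansion converges uniformly for $t>d/p$. Consequently,
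$$|\lambda(f)|\lesssim\|f\|_{B^t_{p,\infty}}\sum_rr^{\,t-d/p-\nu-(d-1+\delta)\theta}=\|f\|_{B^t_{p,\infty}}\sum_rr^{\,t-s+(1-\delta)\theta}.$$
The sum over dyadic $r\le1$ converges for $t>s-(1-\delta)\theta$.

**Part (a):** For functions supported in $B(0,R)$, the space $B^t_{p,\infty}$ embeds in $B^t_{p_0,\infty}$ whenever $p_0\le p$. Apply (b) at some $p_0$ close to 2.

**Part (c):** Suppose (8) holds with $t<s-\theta$. Choose $b$ with $\max\{1,t-1/p\}<b<s-1/2$. Write $y=(y_1,y')$ and $I=[-1,1]^{d-1}$. Let $\chi_1,\chi_2$ be cutoffs equal to 1 on $[-1,1]$ and on $I$, respectively. For $\omega\to\infty$, put
$$\zeta(y')=\omega^{-b}\cos(\omega y_2),\qquad f(y)=\zeta(y')\chi_1(\omega y_1)\chi_2(y').$$
Then $\|f\|_{B^t_{p,\infty}}\lesssim\omega^{t-1/p-b}\to0$.

Fix $g\in C_c^\infty$ with $g(y)=y_1$ on $[-1,1]^d$. On the surface $Z=\{(\zeta(y'),y'):y'\in I\}$, we have $f=g$. As noise-free data fill $Z$, the posterior means converge to an orthogonal projection $h$ of $g$. Thus $\|h\|_s\le\|g\|_s$ and $h=y_1$ on $Z$. By (8), $h\to0$ uniformly as $\omega\to\infty$.

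By interpolation, $h\to0$ locally in $H^{s'}$ for $3/2<s'<s$. The trace theorem gives $\sup_{|\tau|\le1}\|\partial_1h(\tau,\cdot)\|_{L^2(I)}\to0$. Integration from $y_1=0$ to $y_1=\zeta$ yields
$$\|h(0,\cdot)-\zeta\|_{L^2(I)}=o(\omega^{-b}).$$
Fix a smooth nonzero $\rho\ge0$ supported in $I$. The pairing of $h(0,\cdot)$ with $\rho(y')\cos(\omega y_2)$ is then $\gtrsim\omega^{-b}$. But $h(0,\cdot)$ is bounded in $H^{s-1/2}$, so the pairing is $\lesssim\omega^{-(s-1/2)}$. This contradicts $b<s-1/2$. ∎

**Remark 3.** Theorem 3 does not determine $t^*(p)$ for a fixed $p$. For Hölder functions and $s>3/2$, the gain over the RKHS is positive and at most half a derivative. The constants in Theorems 2 and 3 depend on the dimension and have not been optimized.

## IV. Examples

Table I compares the classical constant $\Lambda$ on $\mathbb R^d$ with the true worst case. Here $h=y-y'$ and $r,r_i\ge1$. For covariances with spectral densities, $\Lambda$ is the supremum of their ratio.

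**Table I.** Classical constant and worst ratio of MSPE to variance.

| Model $\hat k$ | Truth | $\Lambda$ | $\Gamma_n$ |
|---|---|---|---|
| $(1+\lvert h\rvert^2)^{-1}$ | $k=1$ | $\infty$ | $1$ |
| $e^{-\lvert h\rvert}$ | $(1+\lvert h\rvert)e^{-\lvert h\rvert}$ | $d+1$ | $1$ |
| Matérn | $\hat k(h/r)$ | $r^d$ | $\asymp1$ |
| Matérn | $\hat k(h_1,h_2/r,\dots,h_d/r)$ | $r^{d-1}$ | $\asymp r^{d-1}$ for $n\ge2$ |
| Matérn | squared exponential, unit variance, lengthscales $r_i$ | $\asymp\prod_ir_i$ | $\asymp1$ |
| Matérn | plant $f(y)=y_1$ | $\infty$ | $\lesssim1+\lvert x\rvert^2$ |

The first two rows follow from Corollary 1, with equality for the empty data set. They hold in every dimension. The next three follow from Corollary 2, and the last from Theorem 2.

The third and fourth rows give a rule for model design. Choosing all Matérn lengthscales too short by a common factor costs only a constant, however large that factor is. Underestimating their anisotropy can cost the full classical factor.

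## Conclusion

For control-affine GP models with arbitrarily many inputs, the variance bounds the MSPE on all data sets exactly when $k\preceq\hat k_\varphi$ for some scaling function $\varphi$. The best constant at $x$ is the least admissible value of $\varphi(x)$. For Matérn models with at least one input, a uniform bound is equivalent to uniform local domination. Ordinary Matérn regression also tolerates functions that are not even locally in its RKHS, with no condition on the data. Its exact smoothness threshold remains open beyond first order.
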